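# The Critical Variance Decay for Evolutionary Annealing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for evolutionary annealing assumes that the mutation variance decays slowly enough for the search to explore the whole space. This paper determines how slowly, for the original partitioning method on the unit cube in dimension $d\ge2$ with Gaussian mutation of a common step size $\sigma_n\downarrow0$. Let the inverse temperature be $\eta\log n$, and let the fitness function be continuous with range at most $H$. A floor $\sigma_n\ge cn^{-\alpha}$ guarantees global convergence if $(2d-1)\alpha+\eta H<1$, and it does not if $(2d-1)\alpha+\eta H>1$. The lower bound needs no local optimum. For $\sigma_n=n^{-\alpha}$ with $\alpha$ in an explicit interval beginning at $1/(2d-1)$, the search stalls forever with positive probability on a linear function, at every learning rate. The cause is the partition, which cuts unexplored space into ever thinner cells. If cells are cut across their longest side instead, then $d\alpha+\eta H<1$ suffices.**

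## I. Introduction

Evolutionary annealing selects parents from all previously evaluated points, weighting each by a Boltzmann factor and by the volume of its cell in a partition of the search space. Lockett and Miikkulainen introduced the method with a convergence theorem for runs that are *complete*, meaning that they eventually sample every open set [1]. Completeness is a hypothesis of that theorem. They observe that it limits both the cooling schedule and the variance decay, and they leave the interaction of these two parameters open.

The limit on the variance might be expected to be mild. A point on the edge of the explored region tends to own a large cell, so it is selected often, and its offspring push outward. Steps of size $n^{-\alpha}$ can travel any distance if $\alpha\le1$. If $\alpha<1/d$, there are even enough samples to cover the $d$-dimensional cube at the resolution of one step.

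This paper shows that the guarantee ends earlier, at $\alpha=1/(2d-1)$. The setting is the unit cube with $d\ge2$, the partition of [1], and Gaussian mutation with a deterministic step size. Section IV-A proves completeness, and convergence for continuous fitness functions, when $(2d-1)\alpha+\eta H<1$. Here $\eta$ is the learning rate and $H$ bounds the range of the fitness function. Section IV-B contains the main result, a lower bound showing that an advancing search subdivides the cells ahead of it until it can no longer advance. Section V applies this bound to a plateau, a linear function, and a barrier. These examples show that the sufficient condition is sharp, apart from the case of equality.

## II. Background

Two lines of earlier work are relevant: convergence conditions for stochastic optimizers, and the analysis of search trees that grow in proportion to volume.

### A. Convergence Conditions

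For simulated annealing on a finite space, Hajek identified the fastest logarithmic cooling that still converges, in terms of the depth of the local minima [4]. The learning rate suggested in [1], the reciprocal of the largest depth, is borrowed from that result. Evolutionary annealing was developed further in [2] and [3]. No sharp condition for its completeness under a decaying variance appears to have been published.

Shrinking mutations are a known cause of failure elsewhere. Rudolph showed that an elitist algorithm with a self-adaptive step size can remain near a local optimum with positive probability [5]. In his example the steps become too short to jump a barrier. The failure studied here also occurs when there is no barrier.

### B. Volume-Weighted Exploration

A rapidly-exploring random tree extends a vertex chosen in proportion to the volume of its Voronoi cell [6]. For a fixed step size $\sigma$, Anand and Devroye showed that such a tree reaches the far half of the square in expected time $O(\sigma^{-3/2})$ and covers the cube in expected time $\Theta(\sigma^{-d}\log(1/\sigma))$ [7]. Ladd and Kavraki proved completeness for a planner guided by a subdivision of the space [8]. Neither result concerns a decaying step size. Voronoi cells are also redrawn after each insertion, whereas the walls built by evolutionary annealing are permanent.

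The proofs below are self-contained, but they use two standard ideas: multiplicative drift [9], and first-moment bounds on the height of a random tree [10]. Cutting a box across its longest side is also standard, for example in DIRECT [11], and no novelty is claimed for that rule.

## III. Evolutionary Annealing on the Cube

This section fixes the algorithm. Let $X=[0,1]^d$ with $d\ge2$, and put $m=d-1$. Lebesgue measure is $\lambda$, and $\|\cdot\|$ is the maximum norm. The fitness function $f$ is bounded and measurable, with infimum $f^*$, and $X_\epsilon=\{f<f^*+\epsilon\}$. Positive constants $c,C$ may change from line to line and may depend on any fixed parameter, but not on time. A sequence is *negligible* if it decays faster than every power of its index.

### A. Basic Algorithm

The first population consists of $K\ge1$ independent uniform points. After $n$ generations, the archive $A_n$ holds $Kn$ points. The cube is partitioned into boxes called *cells*, and each cell $E$ contains exactly one archive point $a(E)$, its *owner*.

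In step $n$, the $K$ members of generation $n+1$ are drawn independently given the past. Each chooses the parent $a(E)$ with probability

$$p_n(E)=\frac{\lambda(E)\,e^{-f(a(E))/T_n}}{\sum_{E'}\lambda(E')\,e^{-f(a(E'))/T_n}}.\tag{1}$$

This is Equation 5 of [1] with the partition weights. Unless stated otherwise, $T_n^{-1}=\eta\log n$ with $\eta>0$.

A child of $a$ is Gaussian with mean $a$ and covariance $\sigma_n^2I$, conditioned to lie in $X$. (The treatment of the boundary is not specified in [1].) The sequence $\sigma_n$ is deterministic and decreases to zero. Write $\varphi_n(a,\cdot)$ for the density of the child, $g_n=\sum_Ep_n(E)\varphi_n(a(E),\cdot)$ for the mixture density, and $\mathbb G_n$ for the corresponding measure.

**Definition 1.** *The algorithm is complete if $\bigcup_nA_n$ is almost surely dense in $X$. It converges if $\mathbb G_n(X_\epsilon)\to1$ in probability for every $\epsilon>0$.*

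**Lemma III.1.** *The mutation distributions have the following properties.*

*(a) If $a,x\in X$ and $\|x-a\|\le10\sigma_n$, then $\varphi_n(a,x)\ge c\sigma_n^{-d}$.*

*(b) A mutation in step $n$ is longer than $\sigma_n\log n$ with negligible probability, uniformly in the parent.*

*(c) If $\sigma_n\ge cn^{-\alpha}$, there are a nondecreasing sequence $L_n=n^{o(1)}$ and a negligible sequence $e_n$, both deterministic, such that $g_n(x)\le L_ng_n(y)+e_n$ for all $x,y\in X$ with $\|x-y\|\le10\sigma_n$.*

*Proof:* The unconditioned Gaussian gives $X$ a mass bounded away from zero. Thus $\varphi_n(a,x)$ equals $\sigma_n^{-d}\exp(-\|x-a\|_2^2/2\sigma_n^2)$ times a factor in $[c,C]$ that does not depend on $x$. Parts (a) and (b) follow.

For (c), let $t=(\log n)^{2/3}$. If $\|x-a\|_2\ge t\sigma_n$, then $\varphi_n(a,x)\le e_n\equiv C\sigma_n^{-d}e^{-t^2/2}$. Otherwise $\varphi_n(a,x)/\varphi_n(a,y)\le L_n\equiv\exp(10\sqrt d\,t+50d)$. Now average over $a$. ∎

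### B. Partitioning the Space

The first point owns $X$, and later points are inserted one at a time. Suppose that $x$ lands in a cell with owner $a$. The *original rule*, which is the routine *separate* of [1], takes the axis $j$ that maximizes $|x_j-a_j|$ and cuts the cell at the coordinate $(x_j+a_j)/2$. This rule is meant unless stated otherwise. The *longest-side rule* makes the same kind of cut, but takes $j$ to be the first axis along which the cell is longest.

Under either rule, both pieces have $j$th side at least

$$|x_j-a_j|/2.\tag{2}$$

The original rule can cut a cell along an axis in which it is already very thin. The consequences are taken up next.

## IV. Convergence Properties

An informal calculation explains the exponent. The cells that reach from the edge of the search into unexplored space become long needles. Suppose they have width $w\ll\sigma$. A child that lands near the owner of a needle usually shortens the needle by about $\sigma$ or less. With probability about $w/\sigma$, however, it splits the needle lengthwise. Crossing a fixed distance takes about $1/\sigma$ insertions per needle, which drives $w$ down to about $\sigma^2$. Each owner is then selected with probability about $\sigma^{2(d-1)}$, so the search moves at speed $\sigma^{2d-1}$.

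This section proves bounds in both directions. Neither proof relies on the informal calculation.

### A. Convergence Proof

**Theorem IV.1.** *Let $\gamma=2d-1$ for the original rule and $\gamma=d$ for the longest-side rule. Suppose that $\sigma_n\ge cn^{-\alpha}$, that $\sup f-\inf f\le H$, and that*

$$\gamma\alpha+\eta H<1.$$

*Then the algorithm is complete. If $f$ is continuous, then also $\mathbb G_n(X_\epsilon)\to1$ almost surely for every $\epsilon>0$.*

*Proof:* Fix $r\in(0,1)$, and fix $\theta>0$ with $\gamma\alpha+\eta H+m\theta<1$. For large $N$, set $u=\sigma_{2N}^2N^{-\theta}$ under the original rule and $u=\sigma_{2N}N^{-\theta}$ under the longest-side rule. In both cases $2u\le\sigma_{2N}$.

Call a cell *long* if some side is at least $r$, and *thin* if some side is less than $u$. The total volume $V_n$ of the long cells decreases to a limit $V_\infty$. Write $V_n=V_n^-+V_n^+$, where $V_n^-$ is the volume of the long cells that are thin.

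Let $\ell(E)$ be the sum of the $d$ side lengths of $E$, and let $\Phi=\sum_E\lambda(E)\ell(E)\in[0,d]$. By Equation 2, a cut of $E$ along axis $j$ lowers $\Phi$ by at least $\lambda(E)|x_j-a_j|/2$.

*Step 1: Thin cells have little volume.* Consider one insertion in a step $n<2N$ with $\sigma_n\le r/8$, and condition on all earlier individuals. Only a cut of a long cell $E$ that is not thin can raise $V^-$. Let $a$ be its owner and $i$ its first longest axis. By Equation 2, the new point must fall in

$$B=\{x\in E:\|x-a\|<2u\}\quad\text{or}\quad B=\{x\in E:|x_i-a_i|<2u\},$$

under the original and the longest-side rule respectively. The increase in $V^-$ is at most $\chi\lambda(E)$, where $\chi=1$ in the first case and $\chi=2u/r$ in the second.

Consider the lines parallel to axis $i$ that meet $B$. Let $B'$ consist of the points of $E$ on these lines with $\sigma_n\le|x_i-a_i|\le2\sigma_n$. Each line meets $B$ in length at most $4u$ and $B'$ in length at least $\sigma_n$. Applying Lemma III.1(c) on each line gives

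$$\mathbb G_n(B)\le\frac{4uL_n}{\sigma_n}\,\mathbb G_n(B')+4ue_n.$$

A point in $B'$ lowers $\Phi$ by at least $\lambda(E)\sigma_n/2$. After summing over $E$, the expected increase of $V^-$ is therefore at most $8\chi uL_n\sigma_n^{-2}$ times the expected decrease of $\Phi$, plus $4\chi ue_n$.

The first population and the steps with $\sigma_n>r/8$ involve a fixed number of bounded densities, so they contribute $O(u)$. Since $\Phi$ can fall by at most $d$ in total,

$$\max_{n\le2N}\mathbb EV_n^-\le8d\chi uL_{2N}\sigma_{2N}^{-2}+O(u)\longrightarrow0\quad(N\to\infty).\tag{3}$$

*Step 2: The other long cells are cut quickly.* Let $N\le n<2N$ and write $\sigma=\sigma_n$. Give each long cell that is not thin a label with four parts:

- its first longest axis $i$;
- a direction along that axis in which the cell extends at least $r/2$ beyond its owner $a$;
- the interval containing $a_i$, in a grid of mesh $r/4$;
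- the cube containing the other coordinates of $a$, in a grid of mesh $\sigma$.

There are at most $C\sigma^{-m}$ labels.

Take cells $E,E'$ with the same label, possibly equal, and with owners $a,a'$. By symmetry, suppose that the direction is positive, and order the pair so that $a_i'\ge a_i$. The set

$$\{x\in E:\ \sigma\le x_i-a_i'\le2\sigma,\ \ |x_j-a_j|\le\sigma\text{ for }j\ne i\}$$

has volume at least $\sigma u^m$ and lies within $2\sigma$ of $a'$. Also $p_n(E')\ge n^{-\eta H}\lambda(E')$. The first individual of step $n$ is thus a child of $a'$ in this set with probability at least $cn^{-\eta H}\lambda(E')(u/\sigma)^m$. In that event $\Phi$ falls by at least $\lambda(E)\sigma/2$.

These events are disjoint for different ordered pairs. By the Cauchy–Schwarz inequality over the labels, the sum of $\lambda(E)\lambda(E')$ over the pairs is at least $c\sigma^m(V_n^+)^2$. Hence

$$\mathbb E(\Phi_n-\Phi_{n+1})\ge cn^{-\eta H}\sigma u^m\,\mathbb E(V_n^+)^2\ge cN^{-\eta H-\gamma\alpha-m\theta}\,\mathbb E(V_n^+)^2.\tag{4}$$

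*Step 3: Conclusion.* The left side of Equation 4 sums to at most $d$ over $N\le n<2N$. The minimum of $\mathbb E(V_n^+)^2$ over this range therefore tends to zero. With Equation 3, this gives $\mathbb EV_\infty=0$.

Almost surely, then, $V_\infty=0$ for every rational $r$. Given a cube of side $3r$ in $X$, its central cube of side $r$ eventually meets a cell that is not long, and the owner of that cell lies in the larger cube. Completeness follows.

Now let $f$ be continuous, and choose $r$ so that $\|x-y\|\le r$ implies $|f(x)-f(y)|<\epsilon/4$. Eventually half the volume of $X_{\epsilon/4}$ is covered by cells that are not long, and their owners lie in $X_{\epsilon/2}$. By Equation 1, a parent outside $X_{3\epsilon/4}$ is then selected with probability at most $2n^{-\eta\epsilon/4}/\lambda(X_{\epsilon/4})$. A child is within $r$ of its parent with probability tending to one, so $\mathbb G_n(X_\epsilon)\to1$. ∎

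### B. Lower Bound

Only the original rule is used in this subsection. The aim is to keep the search away from the face $\{x_1=1\}$. An estimate for a typical cell is no longer enough, since one fast line of descent could escape. The cells must be shown to become small everywhere ahead of the search.

A cell that touches $\{x_1=1\}$ is a *front cell*. Its projection on the last $m$ coordinates is its *base*, with sides $w_2,\dots,w_d$, area $s=\prod_jw_j$, and width $w=\max_jw_j$. The bases tile $[0,1]^m$. A cut along axis 1 shortens a front cell and preserves its base. Any other cut is *lengthwise* and produces two front cells.

Let $\xi_n$ be the largest first coordinate in $A_n$. Every cut along axis 1 so far has been made below $\xi_n$, so every cell that meets $\{x_1>\xi_n\}$ is a front cell.

**Definition 2.** *For $0<\delta\le1/8$, a state of the algorithm is $\delta$-confined if*

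1) *every archive point has $x_1<1/2+\delta$;*
2) *every front cell lies in $\{x_1>1/2-\delta\}$;*
3) *the cells contained in $\{x_1\le1/4\}$ have total volume at least $1/8$.*

Further cuts preserve the last two conditions. In a confined state, each front cell satisfies $s/4\le\lambda(E)\le s$. The fitness function and the cooling schedule will enter the proof only through the following property.

**Definition 3.** *Selection has exponent $\tau\in(0,1]$ if for every $\theta>0$ there is a $\delta\in(0,1/8]$ such that, for all large $n$ and in every $\delta$-confined state, each cell $E\subseteq\{x_1>1/2-\delta\}$ satisfies*

$$n^{\tau-1-\theta}\lambda(E)\le p_n(E)\le n^{\tau-1+\theta}\lambda(E).\tag{5}$$

Finally, put $\kappa=1$ if $d=2$, and $\kappa=5(d-1)/3$ if $d\ge3$. In every dimension $m\le\kappa<2d-1$.

**Theorem IV.2.** *Let $\sigma_n=\sigma_1n^{-\alpha}$, and suppose that selection has exponent $\tau$ with*

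$$\kappa\alpha<\tau<(2d-1)\alpha.$$

*Then, with positive probability, every individual of every generation has $x_1<5/8$.*

*Proof:* For $\theta>0$, let $\beta=1$ if $d=2$, and $\beta=4m(1+\theta)/(3-\theta)$ if $d\ge3$. As $\theta\to0$, the quantity $2\beta-m$ tends to $\kappa$. Fix $\theta\in(0,\tau/4)$ so small that

$$(2\beta-m)\alpha<\tau-2\theta,\qquad\frac{\tau}{2m+1}+4\theta<\alpha,\tag{6}$$

and take $\delta$ from Definition 3.

Let $N_0$ be large, and let $N$ range over $N_0,2N_0,4N_0,\dots$. *Epoch $N$* consists of the steps $N\le n<2N$. Since $\alpha<1$, these steps have $\sigma_N/2\le\sigma_n\le\sigma_N$. Define

$$v_N=N^{-\frac{2m\tau}{2m+1}+2\theta},\qquad k_N=\left\lceil N^{\frac{\tau}{2m+1}+4\theta}\right\rceil,\qquad\Delta_N=k_N\sigma_N\log 2N.$$

By Equation 6, $\Delta_N$ decays polynomially. Thus $\sum_N\Delta_N<\delta$ when $N_0$ is large.

Two quantities describe the front cells. The first measures their size. Let $\mathcal Q_N$ be a partition of $[0,1]^m$ into equal cubes with side between $\sigma_N/2$ and $\sigma_N$. For a cube $q$, let $\mu_q(E)$ be the fraction of $q$ covered by the base of $E$, and set

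$$M_q=\sum_{E\text{ front}}\mu_q(E)\lambda(E).$$

This is the mean volume of the front cell over a uniform point of $q$. No cut increases it.

The second measures their shape. Let $\omega_j$ be the largest side of the base other than the $j$th, with $\omega_2=0$ if $d=2$. Set

$$F(E)=s^{1+\theta}\prod_{j=2}^d\max\left\{1,\frac{\omega_j^{1+\theta}}{w_j}\right\}^4,\qquad\Psi=\sum_{E\text{ front}}F(E).$$

If $\Psi\le1$, then every front cell satisfies

$$s\ge w^\beta.\tag{7}$$

For $d=2$ this holds because $s=w$. For $d\ge3$, at least $m-1$ of the $\omega_j$ equal $w$, so $F(E)\ge s^{1+\theta}(w^{m(1+\theta)}/s)^4$. Equation 7 follows from $F(E)\le1$.

*Step 1: A starting state.* Let $J=\lceil2\max\{v_{N_0}^{-1/m},\sigma_{N_0}^{-1}\}\rceil$. Then $J^m=o(N_0)$, because $m\alpha<1$ and $\tau\le1$. Consider the following sequence of $KN_0$ points.

The first three have first coordinates $\delta/4$, $1/2-\delta/2$, and $1/2-\delta/4$. All their other coordinates equal $1/(2J)$. They produce cuts at $x_1=1/4-\delta/8$ and $x_1=1/2-3\delta/8$.

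Starting from the third point, insert $J-1$ points at successive increments of $1/J$ along axis 2. They cut the front cell into $J$ equal slabs. Do the same along axis 3 from the owner of each slab, and continue through axis $d$. The bases now form a grid of mesh $1/J$. Put all remaining points in general position in $\{x_1<1/8\}$.

Each insertion is interior to a cell and has a unique largest coordinate difference. A small perturbation of the sequence therefore moves the walls only slightly. The first $KN_0$ individuals have a positive joint density on $X^{KN_0}$. So, with positive probability, the state at time $N_0$ is $\delta$-confined, $\xi_{N_0}\le1/2$, and all sides of all bases lie in $[1/(2J),2/J]$.

Condition on any such state. It has $w\le\sigma_{N_0}$ for all front cells and $M_q\le v_{N_0}$ for all $q$. For large $N_0$ it also has $F(E)=s^{1+\theta}$, so $\Psi\le v_{N_0}^\theta$.

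From time $N_0$ on, stop the process at the first of these failures:

- (F1) An insertion makes $\Psi>1$.
- (F2) At the end of epoch $N$, some front cell has $w>\sigma_{2N}$.
- (F3) At the end of epoch $N$, some $q\in\mathcal Q_{2N}$ has $M_q>v_{2N}$.
- (F4) An individual born in epoch $N$ has $x_1>\xi_N+\Delta_N$.

Before the process stops, the state during epoch $N$ is $\delta$-confined, and Equations 5 and 7 hold. In addition, all front cells have $w\le\sigma_N$, and $M_q\le v_N$ for all $q\in\mathcal Q_N$. It is enough to show that the probability of ever stopping tends to zero as $N_0\to\infty$.

One set is used in each of the next three steps. For a front cell $E$ with owner $a$, choose $i\ge2$ with $w_i=w$, and let

$$R(E)=\{x\in E:\ 0\le x_1-a_1\le w/4,\ \ |x_i-a_i|>w/4\}.$$

This set lies within $w$ of $a$ and has volume at least $ws/8$. A point of $R(E)$ causes a lengthwise cut. By Equation 2, the side that is cut has length at least $w/8$ in both pieces. Each piece thus receives between $1/8$ and $7/8$ of the cell.

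*Step 2: Bases do not become too flat.* If $d=2$, no cut increases $\Psi$. Let $d\ge3$, and consider an insertion at $x$ in a front cell $E$ with owner $a$. A cut along axis 1 leaves $\Psi$ unchanged.

For a cut along $j\ge2$, put $b_j=\min\{w_j,\omega_j^{1+\theta}\}$. The cut leaves $\omega_j$ unchanged and increases none of the factors of $F$ with index other than $j$. A piece $E'$ with $j$th side $t$ therefore satisfies

$$\frac{F(E')}{F(E)}\le\left(\frac t{w_j}\right)^{1+\theta}\max\left\{1,\frac{b_j}t\right\}^4\le\left(\frac t{w_j}\right)^{1+\theta}+1_{\{t<b_j\}}\left(\frac{b_j}t\right)^{3-\theta}.\tag{8}$$

If $x\in R(E)$, then both pieces have $t\ge w/8\ge w^{1+\theta}\ge b_j$, provided $N_0$ is large. By strict convexity of $t^{1+\theta}$, such a cut lowers $\Psi$ by at least $cF(E)$.

For general $x$, both pieces have $t\ge\|x-a\|/2$. By Equation 8, $\Psi$ rises by at most $F(E)\sum_jz_j(x)$, where

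$$z_j(x)=2\cdot1_{\{\|x-a\|<2b_j\}}\left(\frac{2b_j}{\|x-a\|}\right)^{3-\theta}.$$

The set $\{x\in E:\|x-a\|\le t\}$ has volume at most $(2t)^3s/(w_j\omega_j)$. To see this, restrict only three coordinates: the first, the $j$th, and one that attains $\omega_j$. Summing over the shells with outer radii $2b_j,b_j,b_j/2,\dots$ gives

$$\int_Ez_j\,d\lambda\le\frac{Cb_j^3s}{w_j\omega_j}\le Cw^{1+2\theta}s.$$

Let $\underline g$ be the infimum of $g_n$ on $R(E)$. Every point of $E$ at which $z_j\neq0$ is within $3w\le6\sigma_n$ of every point of $R(E)$. At such points $g_n\le L_n\underline g+e_n$, by Lemma III.1(c). The expected change in $\Psi$ due to $E$ is therefore at most

$$F(E)\left[\underline g\,ws\left(-c+CL_nw^{2\theta}\right)+Ce_n\right]\le Ce_nF(E).$$

The inequality holds for large $N_0$, since $L_n=n^{o(1)}$ and $w\le2\sigma_1n^{-\alpha}$.

Each insertion thus multiplies $\Psi$ by at most $1+Ce_n$ in conditional expectation. The product of all these factors is at most 2 for large $N_0$. Dividing the stopped process $\Psi$ by the running product gives a nonnegative supermartingale. By the maximal inequality, (F1) has probability at most $2v_{N_0}^\theta$.

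*Step 3: Widths keep pace with the step size.* During epoch $N$, let $U$ be the sum of $s^2$ over the front cells with $w>\sigma_{2N}$. Then $U\le1$, and no cut increases $U$.

Let $E$ be one of these cells. By Equations 5 and 7 and Lemma III.1(a), the first individual of a step is a child of $a(E)$ in $R(E)$ with probability at least

$$cN^{\tau-1-\theta}s\cdot\sigma_N^{-d}ws\ \ge\ cN^{\tau-1-\theta}\sigma_N^{2\beta-m}\ \ge\ cN^{\theta-1}.$$

The last inequality uses Equation 6. This event removes a fixed fraction of the term $s^2$ from $U$.

Set $U$ to zero if (F1) or (F4) stops the process. Each step then multiplies $\mathbb EU$ by at most $1-cN^{\theta-1}$. If (F2) stops the process, then $U\ge\sigma_{2N}^{2\beta}$ by Equation 7. Markov's inequality bounds the probability of this failure in epoch $N$ by $\sigma_{2N}^{-2\beta}\exp(-cN^\theta)$, which is negligible.

*Step 4: Neighboring cells subdivide each other.* This step produces the exponent $2m+1=2d-1$. Fix $q\in\mathcal Q_{2N}$, and write $M=M_q$ and $\sigma=\sigma_N$. Consider a step of epoch $N$ that begins with $M>v_{2N}$. It will be shown that the conditional expected decrease of $M$ in this step is at least

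$$\frac{cN^{\tau-1-\theta}}{\log^2N}\,M^{2+\frac1{2m}}.\tag{9}$$

Put $\pi(E)=\mu_q(E)\lambda(E)$. Cells of volume less than $M/2$ contribute at most $M/2$ to $M=\sum\pi(E)$. The base areas of the others fall in $O(\log N)$ dyadic ranges. Hence there is a family $\mathcal K$ of front cells whose bases meet $q$, with areas at least $M/2$ and within a factor 2 of each other, such that

$$\sum_{E\in\mathcal K}\pi(E)\ge cM/\log N.$$

Take $E,E'\in\mathcal K$, possibly equal, with owners $a,a'$. Since $\mu_q(E')\le C\sigma^{-m}s(E')\le2C\sigma^{-m}s(E)$, Equation 5 gives

$$p_n(E')\,\sigma^{-m}s(E)\ge cN^{\tau-1-\theta}\pi(E').\tag{10}$$

Both bases meet $q$ and have width at most $\sigma$. Every point of $E$ is therefore within $3\sigma$ of $a'$ in the last $m$ coordinates. Let $D=|a_1-a_1'|$. The first individual of the step can be a child of $a'$ that cuts $E$ in either of two ways.

- *Shortening.* Suppose $a_1'\ge a_1$. A point $x\in E$ with $\sigma<x_1-a_1'\le2\sigma$ causes a cut along axis 1. It shortens the front cell by at least $(D+\sigma)/2$, so $M$ falls by at least $\pi(E)(D+\sigma)/2$. By Lemma III.1(a) and Equation 10, this event has probability at least $cN^{\tau-1-\theta}\pi(E')$.
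- *Splitting.* Suppose $D\le\sigma$. A point of $R(E)$ lowers $M$ by at least $\pi(E)/8$. The width of $E$ is at least $(M/2)^{1/m}$. The same two estimates show that this event has probability at least $cN^{\tau-1-\theta}\pi(E')M^{1/m}/\sigma$.

All these events are disjoint. Now draw $E$ and $E'$ independently from $\mathcal K$ with probabilities proportional to $\pi$. Write $\mathsf P$ and $\mathsf E$ for probability and expectation under this draw, and put $\bar D=\mathsf ED+\sigma$. Summing over pairs, and using the symmetry of $D$, the expected decrease of $M$ is at least

$$cN^{\tau-1-\theta}\frac{M^2}{\log^2N}\left[\bar D+\frac{M^{1/m}}\sigma\,\mathsf P(D\le\sigma)\right].\tag{11}$$

The two terms in brackets cannot both be small. Some number $y$ satisfies $\mathsf E|a_1-y|\le\bar D$, so $a_1\in[y-2\bar D,y+2\bar D]$ with probability at least $1/2$. This interval divides into at most $5\bar D/\sigma$ intervals of length at most $\sigma$. By the Cauchy–Schwarz inequality, $\mathsf P(D\le\sigma)\ge\sigma/(20\bar D)$. The bracket in Equation 11 is thus at least

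$$\bar D+\frac{M^{1/m}}{20\bar D}\ge cM^{1/(2m)},$$

which proves Equation 9.

By the choice of $v_{2N}$, the decrease in Equation 9 is at least $cMN^{\theta-1}/\log^2N$. Set $M$ to zero once it is at most $v_{2N}$, or if another failure stops the process. As in Step 3, the probability that $q$ causes (F3) is at most $v_{2N}^{-1}\exp(-cN^\theta/\log^2N)$. There are polynomially many cubes, so (F3) has negligible probability in epoch $N$.

*Step 5: No line of descent is fast.* Call $x$ *advanced* if $x_1>\xi_N$. For advanced $x$, let $\psi(x)$ be the volume of the cell that contains $x$ at time $N$, which is a front cell. Otherwise let $\psi(x)=0$.

For any parent $a$, the marginal density of its child in the last $m$ coordinates is bounded by a constant times a Gaussian density of scale $\sigma_n$. Its suprema over the cubes of $\mathcal Q_N$ therefore sum to at most $C\sigma_N^{-m}$. Each of these cubes has $M_q\le v_N$ at time $N$, so throughout the epoch

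$$\int_X\psi(x)\,\varphi_n(a,x)\,dx\le Cv_N\qquad\text{for all }a\in X.\tag{12}$$

An advanced individual $x$ always owns a subset of the cell that contained $x$ at time $N$. By Equation 5, until the process stops, any given later individual of the epoch chooses $x$ as its parent with conditional probability at most $CN^{\tau-1+\theta}\psi(x)$.

Fix $k+1$ of the $KN$ birth positions of the epoch, in increasing order, and call the individuals $x^0,\dots,x^k$. Let $I_j$ indicate that $x^0,\dots,x^j$ are born no later than the stopping time, that all are advanced, and that each of $x^1,\dots,x^j$ is a child of the one before. Put

$$\rho=CN^{\tau-1+\theta}v_N=CN^{\frac\tau{2m+1}+3\theta-1}.$$

Equation 12 gives $\mathbb E[I_0\psi(x^0)]\le Cv_N$. Conditioning just before each birth gives $\mathbb E[I_{j+1}\psi(x^{j+1})]\le\rho\,\mathbb E[I_j\psi(x^j)]$. One more use of the selection bound gives $\mathbb EI_k\le\rho^k$.

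With $k=k_N$, the probability that any such chain exists is at most

$$\binom{KN}{k+1}\rho^k\le KN\left(\frac{eKN\rho}k\right)^k\le KN\left(CN^{-\theta}\right)^k,$$

which is negligible. By Lemma III.1(b), so is the probability that some mutation in the epoch is longer than $\sigma_N\log2N$.

Suppose neither event occurs. No point of $A_N$ is advanced, so each advanced individual of the epoch has an ancestor at most $k_N$ links back that is not advanced. Its first coordinate is then at most $\xi_N+\Delta_N$. Thus (F4) has negligible probability in epoch $N$.

The bounds in Steps 3–5 are summable over the epochs. Their sum, together with the bound in Step 2, tends to zero as $N_0\to\infty$, uniformly over the starting states of Step 1. For large $N_0$, the process therefore runs forever with positive probability. In that event all individuals have $x_1<1/2+\delta\le5/8$. ∎

In sum, owners that are far apart shorten each other's cells, and owners that are close together split them. Either way the cells lose volume too quickly to sustain the advance. The next section gives fitness functions to which the theorem applies.

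## V. Explicit Examples

All three examples are continuous and depend only on $x_1$.

- The *plateau* is $f(x)=\min\{1,4(1-x_1)\}$.
- The *slope* is $f(x)=1-x_1$.
- The *barrier*, with parameters $0<h<H$, equals $H-h$ for $x_1\le1/4$, equals $H$ for $3/8\le x_1\le3/4$, equals $0$ at $x_1=1$, and is linear in between.

Each has minimum zero and is bounded away from zero on $\{x_1<5/8\}$. Say that the algorithm *stalls* if it never leaves this set. If stalling has positive probability, then the algorithm neither converges nor is complete, and even its best observed value fails to converge in probability to the minimum.

**Theorem V.1.** *Use the original rule with $\sigma_n=\sigma_1n^{-\alpha}$. Let $0<\alpha<1$ if $d=2$, and $0<\alpha<3/(5(d-1))$ if $d\ge3$. For every population size and every $\sigma_1>0$, the algorithm stalls with positive probability in each of these cases:*

1) *on the plateau, under any cooling schedule, if $\alpha>1/(2d-1)$;*
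2) *on the slope, for any $\eta>0$, if $\alpha>1/(2d-1)$;*
3) *on a barrier with the given $H>0$ and a suitable $h<1/\eta$, if $(2d-1)\alpha+\eta H>1$.*

*Proof:* The assumption on $\alpha$ says that $\kappa\alpha<1$. It remains to find the exponent of selection and apply Theorem IV.2. Consider a $\delta$-confined state and a cell $E\subseteq\{x_1>1/2-\delta\}$.

On the plateau, all owners have the same fitness. Thus $p_n(E)=\lambda(E)$, and $\tau=1$.

On the slope, the weight of a cell is proportional to $\lambda(E)n^{\eta a_1}$. The front cells have total volume at least $1/4$, so the weights sum to a value between $n^{\eta(1/2-\delta)}/4$ and $n^{\eta(1/2+\delta)}$. Hence $n^{-2\eta\delta}\le p_n(E)/\lambda(E)\le4n^{2\eta\delta}$. Taking $\delta$ small gives $\tau=1$.

For the barrier, choose $\tau$ with

$$\max\{\kappa\alpha,\,1-\eta H\}<\tau<\min\{1,\,(2d-1)\alpha\}.$$

The assumptions make this interval nonempty. Put $h=(1-\tau)/\eta$, so that $0<h<\min\{H,1/\eta\}$. All owners have fitness at least $H-h$, and cells of total volume at least $1/8$ have owners with exactly that fitness. The owner of $E$ has fitness $H$. Therefore $n^{\tau-1}\le p_n(E)/\lambda(E)\le8n^{\tau-1}$. ∎

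**Corollary V.2.** *Fix $\alpha,\eta,H>0$ and use the original rule. Consider the assertion that the algorithm converges for every continuous $f$ with $\sup f-\inf f\le H$ and every schedule $\sigma_n\downarrow0$ with $\sigma_n\ge n^{-\alpha}$. This assertion is true if $(2d-1)\alpha+\eta H<1$ and false if $(2d-1)\alpha+\eta H>1$. The same holds with completeness in place of convergence.*

*Proof:* The first half is Theorem IV.1. For the second, since $\kappa<2d-1$, there is a positive $\alpha'\le\alpha$ with $\kappa\alpha'<1$ and $(2d-1)\alpha'+\eta H>1$. Apply Theorem V.1 to the barrier with $\sigma_n=n^{-\alpha'}$. ∎

The plateau separates the effect of the variance from that of the temperature. Until a sample leaves the flat part, the run has the same law as a run on a constant function, to which Theorem IV.1 applies with $H=0$. So for $\alpha<1/(2d-1)$ the plateau is crossed almost surely under every cooling schedule. For $\alpha$ slightly larger, no cooling schedule achieves this. In five dimensions, the setting of the experiments in [1], the change occurs at $\sigma_n=n^{-1/9}$.

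The other two examples bear on the design of the algorithm. The barrier has $\eta h<1$, so a learning rate below the reciprocal of the depth does not by itself ensure convergence. On the slope, take $1/(2d-1)<\alpha<\min\{1/d,1/\kappa\}$ and $\eta<1-d\alpha$. The original rule then stalls with positive probability, while the longest-side rule converges almost surely. The two algorithms differ only in the choice of the axis to cut.

Very fast decay fails for a simpler reason. By Lemma III.1(b) and the Borel–Cantelli lemma, almost surely for all large $n$, the entire run lies within $r_n=\sum_{k\ge n}\sigma_k\log k$ of $A_n$. Its closure thus has volume at most $Kn(2r_n)^d$. For the exponential variance decay recommended in [1], this bound tends to zero, so the completeness hypothesis fails on every fitness function. These results do not contradict the theorem of [1]; they limit the schedules to which it can apply.

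## VI. Future Work

The lower bound is asymptotic. Its proof begins from a special state, so the stalling probability it supplies is very small. It would be useful to know how often ordinary runs stall, and how much the same mechanism slows them in finite time.

The case $(2d-1)\alpha+\eta H=1$ is not settled. Also, Theorem V.1 does not cover the exact schedules $\sigma_n=\sigma_1n^{-\alpha}$ with $\alpha\ge1/\kappa$. For these, the proof does not keep every base narrower than one step, and it is not known that stalling is monotone in $\alpha$. Corollary V.2 is unaffected, since it concerns a floor on the step size.

Finally, the coefficient $d$ for the longest-side rule has only been shown to be sufficient. Step sizes that depend on the parent's cell, which are also suggested in [1], require a separate analysis.

## VII. Conclusion

On the cube in dimension $d\ge2$, with Gaussian mutation and a common decaying step size, the completeness hypothesis of evolutionary annealing can be replaced by an explicit condition. For the original partition, a floor of order $n^{-\alpha}$ on the step size guarantees convergence on continuous functions of range at most $H$ when $(2d-1)\alpha+\eta H<1$, and it does not when the inequality is reversed. Just past $\alpha=1/(2d-1)$, the search can stall on a linear function. Cutting cells across their longest side extends the guarantee to $d\alpha+\eta H<1$.

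## References

[1] A. J. Lockett and R. Miikkulainen, "Measure-theoretic evolutionary annealing," in *Proceedings of the IEEE Congress on Evolutionary Computation*, 2011.

[2] A. J. Lockett and R. Miikkulainen, "Real-space evolutionary annealing," in *Proceedings of the Genetic and Evolutionary Computation Conference*, 2011.

[3] A. J. Lockett and R. Miikkulainen, "Evolutionary annealing: global optimization in measure spaces," *Journal of Global Optimization*, vol. 58, 2014.

[4] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, 1988.

[5] G. Rudolph, "Self-adaptive mutations may lead to premature convergence," *IEEE Transactions on Evolutionary Computation*, vol. 5, 2001.

[6] S. M. LaValle, "Rapidly-exploring random trees: A new tool for path planning," Technical Report 98-11, Iowa State University, 1998.

[7] K. Anand and L. Devroye, "Probabilistic analysis of RRT trees," arXiv:2005.01242, 2020.

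[8] A. M. Ladd and L. E. Kavraki, "Fast tree-based exploration of state space for robots with dynamics," in *Algorithmic Foundations of Robotics VI*, 2005, pp. 297–312.

[9] B. Doerr, D. Johannsen, and C. Winzen, "Multiplicative drift analysis," *Algorithmica*, vol. 64, 2012.

[10] L. Devroye, "Branching processes in the analysis of the heights of trees," *Acta Informatica*, vol. 24, 1987.

[11] D. R. Jones, C. D. Perttunen, and B. E. Stuckman, "Lipschitzian optimization without the Lipschitz constant," *Journal of Optimization Theory and Applications*, vol. 79, 1993.
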